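# On the star forest polytope for arbitrary graphs: biclique inequalities and a 0.71-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Maximum Weight Star Forest Problem (MWSFP), which asks for node-disjoint stars of largest total weight in an undirected graph $G$ with non-negative edge weights. As far as we know, the best published approximation ratio for general graphs is $1/2$, and linear descriptions of the star forest polytope $SFP(G)$ have been published only for subclasses of cactus graphs.

We introduce *biclique inequalities*, which strengthen the facility location relaxation of the problem and can be separated by minimum cuts. We prove that the strengthened relaxation describes $SFP(G)$ within a factor $0.71$ for every graph $G$. This gives a randomized polynomial time algorithm whose expected weight is at least $0.71$ times the optimum. The same ratio holds for the node-weighted problem and for acyclic digraphs. We also show that the facility location relaxation has integrality ratio at most $4^{4/3}/9<0.7056$, even after adding every valid inequality supported on a cactus.

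**Keywords:** Spanning star forest · Polyhedral combinatorics · Approximation algorithms · Facility location · Integrality ratio

## 1 Introduction

A *star* consists of a node, its *center*, and a possibly empty set of *leaves*, each joined to the center by an edge. A *star forest* of a graph $G=(V,E)$ is a set of node-disjoint stars of $G$. Given weights $w\in\mathbb R_+^E$, the Maximum Weight Star Forest Problem (MWSFP) is to find a star forest whose edges have the largest total weight. Nguyen et al. [10] introduced it for the alignment of genomic sequences. A directed version, in which arcs represent inclusions between configurations, arises in the automobile industry [1]. With unit weights the problem is the complement of minimum dominating set, so it is NP-hard.

One line of earlier work concerns approximation. For unit weights, the ratio $0.6$ of [10] was raised to $0.71$ by Chen et al. [7] and above $0.8$ by Athanassopoulos et al. [3]. When the weights are on the nodes and the weight of the leaves is maximized, Chen et al. [7] obtain $0.64$. For edge weights, splitting a maximum spanning forest into two star forests gives $1/2$ [10], and we know of no published improvement. Kutiel and Rawitz [9] reach the same ratio for a directed and capacitated generalization. It is NP-hard to approximate the MWSFP within a constant larger than $10/11$ [6].

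A second line is exact and polyhedral. The MWSFP can be solved in linear time on cactus graphs [12]. Let $SFP(G)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the star forests of $G$. Aider et al. [2] describe $SFP(G)$ for trees and cycles. T. L. Nguyen, V. H. Nguyen, M. H. Nguyen and Vu [11] study it for 4-cactus graphs, that is, cacti whose cycles have length at most four. They propose inequalities supported on cacti, point to the facility location formulation of Baïou and Barahona [4,5], and suggest that polyhedral results could lead to approximation algorithms for general graphs. That suggestion is our starting point, although our proofs use no statement of [11].

We show that the polyhedral approach gives the ratio $0.71$. To the facility location relaxation we add inequalities supported on complete bipartite graphs, which generalize an inequality on a 4-cycle. The resulting polytope $Q(G)$ has a polynomial time separation algorithm, and its projection $\pi(Q(G))$ on the edge variables satisfies

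$$0.71\cdot\pi(Q(G))\ \subseteq\ SFP(G)\ \subseteq\ \pi(Q(G))$$

for every graph $G$. The proof is a randomized rounding algorithm with expected ratio $0.71$ (Theorem 3). Some strengthening is necessary: no rounding of the facility location relaxation can guarantee $0.7056$ of its value, even if all valid inequalities supported on cacti are added (Theorem 4).

The rounding uses two known ideas. Centers are chosen with a nonlinear function of their fractional values, as in [7], and a maximum spanning forest is 2-colored, as in [10]. The new step is a bound, derived from the biclique inequalities, on the probability that all the good neighbors of a node become leaves together.

Section 2 introduces the biclique inequalities and separates them. Section 3 proves the main theorem. Section 4 gives upper bounds on the integrality ratios, and Section 5 concludes.

We end this section with some notation. The set of neighbors of $v$ is $N(v)$, and $r^+=\max\{r,0\}$. For a set $A$ we write $y(A)=\sum_{u\in A}y(u)$ and $x(v,A)=\sum_{u\in A}x(v,u)$, and similarly for other functions. Star forests are taken to be spanning: an isolated node is a center, and in a star with one edge either endpoint may be declared the center. The *integrality ratio* of a relaxation is the infimum, over all graphs and non-negative weights with positive optimum, of the optimum of the MWSFP divided by the optimum of the relaxation.

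## 2 Valid inequalities for $SFP(G)$: biclique inequalities

Let $G$ be an arbitrary graph. We encode a star forest by setting $y(v)=1$ if $v$ is a center and $x(v,u)=1$ if $v$ is a leaf with center $u$, all other variables being zero. Throughout, $x(v,u)=0$ whenever $uv\notin E$, and in particular $x(v,v)=0$. The *facility location relaxation* $P(G)$ is defined by

$$y(v)+x(v,V)=1,\qquad 0\le x(v,u)\le y(u)\qquad(u,v\in V).\tag{1}$$

The projection $\pi(x,y)\in\mathbb R^E$ gives the edge $uv$ the value $x(u,v)+x(v,u)$.

**Definition 1.** (Biclique inequality) For $v\in V$, $\emptyset\ne U\subseteq N(v)$ and $Z\subseteq V$, the *biclique inequality* is

$$x(v,U)+\sum_{u\in U}x(u,Z)\ \le\ 1+(|U|-1)\,y(Z).\tag{2}$$

We denote by $Q(G)$ the set of points of $P(G)$ that satisfy all these inequalities.

It is convenient to put

$$\sigma_U(z)=y(z)-\sum_{u\in U}\bigl(y(z)-x(u,z)\bigr).$$

For fixed $v$ and $U$, the inequalities (2) for all $Z$ are equivalent to

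$$x(v,U)+\sum_{z\in V}\sigma_U(z)^+\le 1.\tag{3}$$

On $P(G)$ we have $\sigma_U(z)\le x(u,z)$ for every $u\in U$. Hence only nodes $z$ adjacent to all of $U$ matter, which explains the name. When $U=\{u,u'\}$ and $Z=\{z\}$ for a common neighbor $z\ne v$, inequality (2) is the odd cycle inequality of Baïou and Barahona [4] for the 4-cycle with arcs $vu$, $vu'$, $uz$, $u'z$.

**Theorem 1.** *The biclique inequalities hold for the encoding of every star forest. Consequently, $SFP(G)\subseteq\pi(Q(G))$.*

*Proof.* In such an encoding, $\sigma_U(z)=1$ if every node of $U$ is a leaf with center $z$, and $\sigma_U(z)\le0$ otherwise. Since $U\ne\emptyset$, the first case occurs for at most one $z$. If it occurs, then $U$ contains no center, so $x(v,U)=0$. If it does not, then (3) reads $x(v,U)\le1$, which follows from (1). $\square$

**Theorem 2.** *The biclique inequalities can be separated over $P(G)$ by $2|E|$ minimum cut computations. Hence a linear function can be maximized over $Q(G)$ in polynomial time.*

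*Proof.* Let $(x,y)\in P(G)$, and fix $v\in V$ and $u_0\in N(v)$. Build a network with a source, a sink, the nodes of $N(v)$, and a copy $z'$ of each $z\in V$. It has the following arcs:

- from the source to each $u\in N(v)$, with capacity $x(v,u)$, except that the capacity is infinite for $u=u_0$;
- from each $u\in N(v)$ to each $z'$, with capacity $y(z)-x(u,z)\ge0$;
- from each $z'$ to the sink, with capacity $y(z)$.

A finite cut is determined by the set $U\ni u_0$ of nodes of $N(v)$ on the source side and the set $Z$ of nodes whose copies are on the sink side. Its capacity is

$$x(v,V)+y(V)-\Bigl(x(v,U)+\sum_{z\in Z}\sigma_U(z)\Bigr).$$

A minimum cut therefore gives a most violated inequality (2) among those with this $v$ and with $u_0\in U$. The last assertion follows from the polynomial equivalence of separation and optimization [8]. $\square$

## 3 Approximate description of $SFP(G)$ in arbitrary graphs

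In this section we fix $(x,y)\in Q(G)$ and $w\in\mathbb R_+^E$, and we round $(x,y)$ to a star forest. We use the constants

$$T=0.85,\qquad \beta=1.06,\qquad \lambda=0.92,\qquad K=0.6205.$$

They satisfy

$$\lambda\exp\Bigl(-T-1+\frac{e^T-1}{\lambda}\Bigr)=0.62049\ldots\le K.\tag{4}$$

For $0\le\kappa\le y\le1$, define

$$h(\kappa)=\min\Bigl\{\beta\kappa,\ \frac{e^{T\kappa}-1}{\lambda}\Bigr\},\qquad \zeta(y,\kappa)=e^{h(\kappa)-\beta y}\in(0,1].$$

**Definition 2.** (Claim rates) For $u,z\in V$, let

$$c(u,z)=x(u,z)+\theta_u\min\{x(u,z),\ y(z)-x(u,z)\},$$

where $\theta_u$ is the largest number in $[0,1]$ for which $c(u,V)\le1$. Put

$$\kappa_u=1-c(u,V),\qquad d_u=c(u,V)-x(u,V),\qquad \zeta_u=\zeta(y(u),\kappa_u).$$

By (1), these numbers are well defined and satisfy

$$x(u,z)\le c(u,z)\le\min\{2x(u,z),y(z)\},\qquad \kappa_u,d_u\ge0,\qquad \kappa_u+d_u=y(u).\tag{5}$$

If $\kappa_u>0$, then $\theta_u=1$, and so $c(u,z)=\min\{2x(u,z),y(z)\}$ for every $z$.

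For $S\subseteq V$, let $F(S)$ be the star forest in which each node outside $S$ that has a neighbor in $S$ is attached to $S$ by a heaviest edge. The rounding algorithm is as follows.

1. Independently for each $z\in V$, sample a Poisson process of unit intensity on the rectangle $[0,T]\times[0,y(z)]$. Let $R$ be the set of nodes that receive at least one point. A point $(t,r)$ of $z$ *claims* the node $u$, at time $t$, if $r<c(u,z)$.
2. Independently for each $u\in V$, toss a coin with success probability $\zeta_u$. Let $L$ be the set of nodes outside $R$ that are claimed and whose coin succeeds. Let $H=V\setminus(R\cup L)$.
3. Compute a maximum weight spanning forest of $G[H]$ and a proper 2-coloring $H=H_1\cup H_2$ of this forest. Put $S_i=R\cup H_i$ for $i=1,2$.
4. Return the heavier of $F(S_1)$ and $F(S_2)$.

Thus the nodes of $R$ are offered as centers in both candidate solutions, those of $H$ in one, and those of $L$ in neither. For $v\in V$ and $\omega\ge0$, let

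$$A_\omega(v)=\{u\in N(v):w(uv)>\omega\}.$$

The first lemma accounts for Step 3.

**Lemma 1.** *For every outcome of Steps 1 and 2, every $v\in V$ and every set $A=A_\omega(v)$,*

$$\sum_{i=1}^2\mathbf 1[v\notin S_i,\ A\cap S_i\ne\emptyset]\ \ge\ \mathbf 1[v\in L,\ A\cap R\ne\emptyset]+\mathbf 1[v\notin R,\ A\not\subseteq L].$$

*Proof.* If $v\in R$ or $A\subseteq L$, the right side is zero. Otherwise there are two cases.

- *Case 1.* $v\in L$. If $A$ meets $R$, both sides equal $2$. If not, $A$ meets $H$. Then the right side is $1$ and the left side is at least $1$.
- *Case 2.* $v\in H$, say $v\in H_1$. The right side is $1$, and $v\notin S_2$. If $A$ meets $R$, it meets $S_2$. If not, $A$ meets $H$. A maximum weight spanning forest of $G[H]$ contains an edge $vu$ that is heaviest among the edges of $G[H]$ at $v$. Then $u\in A\cap H_2$, so again $A$ meets $S_2$. $\square$

We need an upper bound on the probability that $A\subseteq L$. The difficulty is that one point may claim many nodes of $A$ at once. The biclique inequalities bound the rate at which this happens.

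**Lemma 2.** *Let $v\in V$ and $\emptyset\ne U\subseteq N(v)$, with $\kappa_u>0$ for all $u\in U$. Then*

$$\sum_{z\in V}\min_{u\in U}c(u,z)\ \le\ 1-\sum_{u\in U}\bigl(x(v,u)-d_u\bigr).$$

*Proof.* We first show that, for every $z$,

$$\min_{u\in U}c(u,z)\le\sigma_U(z)^++\sum_{u\in U}\bigl(c(u,z)-x(u,z)\bigr).\tag{6}$$

Recall that $c(u,z)=\min\{2x(u,z),y(z)\}$ for $u\in U$. Let $u_1\in U$ minimize $x(u,z)$. It also minimizes $c(u,z)$.

- *Case 1.* Some $u_2\in U\setminus\{u_1\}$ has $x(u_2,z)<y(z)/2$. Then the terms of $u_1$ and $u_2$ in the sum in (6) add up to $x(u_1,z)+x(u_2,z)\ge 2x(u_1,z)=c(u_1,z)$. All other terms are non-negative.
- *Case 2.* There is no such $u_2$. Then $c(u,z)=y(z)$ for all $u\in U\setminus\{u_1\}$, and

$$\sigma_U(z)+\sum_{u\in U}\bigl(c(u,z)-x(u,z)\bigr)=y(z)-\sum_{u\in U}\bigl(y(z)-c(u,z)\bigr)=c(u_1,z).$$

This proves (6). Summing over $z$ and applying (3) gives the lemma. $\square$

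**Lemma 3.** *For every $v\in V$ and every non-empty $A\subseteq N(v)$,*

$$\Pr[v\notin R,\ A\subseteq L]\ \le\ K\exp\bigl(-Ty(v)-Tc(v,A)-\beta x(v,A)\bigr).$$

*Proof.* Let $D$ be the event that every node of $A$ is claimed. The event in the lemma is the intersection of three independent events:

- no node of $A\cup\{v\}$ receives a point;
- every node of $A$ is claimed by a point of a node outside $A\cup\{v\}$;
- all coins of the nodes of $A$ succeed.

The second event is contained in $D$. Since $y(A)\ge c(v,A)$ by (5), we obtain

$$\Pr[v\notin R,\ A\subseteq L]\le e^{-Ty(v)-Tc(v,A)}\,\Pr[D]\prod_{u\in A}\zeta_u.\tag{7}$$

Let $A'=\{u\in A:x(v,u)>d_u\}$. For $u\in A'$, put $b_u=x(v,u)-d_u$. Then $0<b_u\le y(u)-d_u=\kappa_u$. Define

$$a_u=b_u\,\frac{e^{T\kappa_u}-1}{\kappa_u},\qquad a=\sum_{u\in A'}a_u.$$

We claim that

$$\Pr[D]\le e^{-T}(e^T-1-a).\tag{8}$$

Suppose first that $A'=\emptyset$. Any fixed $u\in A$ is claimed with probability $1-e^{-Tc(u,V)}\le1-e^{-T}$, so (8) holds.

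Suppose now that $A'\ne\emptyset$. Let $U_t$ be the set of nodes of $A'$ not claimed by time $t$, and let $p(t)=\Pr[U_t\ne\emptyset]$. The process $(U_t)$ is a continuous time Markov chain on the subsets of $A'$. It jumps from $U\ne\emptyset$ to the absorbing state $\emptyset$ at rate $\sum_z\min_{u\in U}c(u,z)$. By Lemma 2, this rate is at most $1-\sum_{u\in U}b_u$. Therefore

$$p'(t)\ \ge\ -p(t)+\sum_{u\in A'}b_u\Pr[u\in U_t]\ =\ -p(t)+\sum_{u\in A'}b_ue^{-t(1-\kappa_u)}.$$

Equivalently, $(e^tp(t))'\ge\sum_{u\in A'}b_ue^{t\kappa_u}$. Since $p(0)=1$, integration gives $p(T)\ge e^{-T}(1+a)$. As $\Pr[D]\le1-p(T)$, this proves (8).

Every real number $r$ satisfies $r\le\lambda e^{r/\lambda-1}$. Taking $r=e^T-1-a$ in (8) and using (4), we get

$$\Pr[D]\le Ke^{-a/\lambda}.\tag{9}$$

It remains to bound the contribution of each node of $A$. If $u\in A\setminus A'$, then

$$\ln\zeta_u\le\beta\kappa_u-\beta y(u)=-\beta d_u\le-\beta x(v,u).$$

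If $u\in A'$, then $a_u/\lambda\ge b_uh(\kappa_u)/\kappa_u$, and hence

$$\ln\zeta_u-\frac{a_u}{\lambda}\ \le\ (\kappa_u-b_u)\frac{h(\kappa_u)}{\kappa_u}-\beta y(u)\ \le\ \beta\bigl(\kappa_u-b_u-y(u)\bigr)=-\beta x(v,u).$$

Thus $e^{-a/\lambda}\prod_{u\in A}\zeta_u\le e^{-\beta x(v,A)}$. Together with (7) and (9), this completes the proof. $\square$

The next lemma contains the numerical part of the analysis.

**Lemma 4.** *The function $h$ is $1.3$-Lipschitz on $[0,1]$. Moreover, for $0\le\kappa\le y\le1$, the function*

$$\Phi(y,\kappa)=e^{-Ty}\Bigl(\zeta(y,\kappa)\bigl(1-e^{-T(1-\kappa)}\bigr)+1-Ke^{-T(1-\kappa)-\beta(1-y)}\Bigr)$$

*satisfies $\Phi(y,\kappa)\ge1.421\,(1-y)$.*

*Proof.* The function $\beta\kappa-(e^{T\kappa}-1)/\lambda$ is concave. At $\kappa=0.28$ its value is $0.004724\ldots$ and its derivative is $-0.112176\ldots$. Bounding it by its tangent at that point gives

$$\beta\kappa-h(\kappa)\le(0.0362-0.112\,\kappa)^+\qquad(0\le\kappa\le1).\tag{10}$$

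In particular, $h(\kappa)=\beta\kappa$ for $\kappa\ge1/3$. On $[0,1/3]$, both functions in the definition of $h$ have derivative between $0$ and $1.3$. This proves the first assertion.

We next reduce the second assertion to $\kappa\in\{0,y\}$. Fix $y$, and put $\xi=e^{T\kappa}\in[1,e^{Ty}]$ and $\rho=\beta/T$. As a function of $\xi$, $\Phi$ is an affine function plus a positive multiple of $\min\{\varphi_1,\varphi_2\}$, where

$$\varphi_1(\xi)=\xi^\rho(e^T-\xi),\qquad \varphi_2(\xi)=e^{(\xi-1)/\lambda}(e^T-\xi).$$

For $\xi\ge1$, we have

$$\varphi_1''(\xi)=\rho\,\xi^{\rho-2}\bigl((\rho-1)e^T-(\rho+1)\xi\bigr)<0,\qquad \varphi_2''(\xi)=\frac{e^{(\xi-1)/\lambda}}{\lambda^2}\,(e^T-\xi-2\lambda)<0,$$

because $1<\rho<1.25$ and $e^T<2.34$. So $\Phi$ is concave in $\xi$, and

$$\Phi(y,\kappa)\ge\min\{\Phi(y,0),\Phi(y,y)\}.$$

The two endpoint values are

$$\Phi(y,0)=(1-e^{-T})e^{-(T+\beta)y}+e^{-Ty}-Ke^{-T-\beta}e^{(\beta-T)y},$$

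$$\Phi(y,y)=2e^{-Ty}-e^{-T}-Ke^{-T-\beta}e^{\beta y}-\bigl(1-\zeta(y,y)\bigr)\bigl(e^{-Ty}-e^{-T}\bigr).$$

We have $0.4274<e^{-T}<0.4275$ and $Ke^{-T-\beta}<0.0919$. Also $1-\zeta(y,y)\le\beta y-h(y)$, which is bounded by (10). Hence

$$\Phi(y,0)-1.42(1-y)\ge g_0(y),\qquad \Phi(y,y)-1.42(1-y)\ge\min\{g_1(y),g_2(y)\},$$

where

$$\begin{aligned}
g_0(y)&=0.5725\,e^{-1.91y}+e^{-0.85y}-0.0919\,e^{0.21y}-1.42(1-y),\\
g_1(y)&=2e^{-0.85y}-0.4275-0.0919\,e^{1.06y}-1.42(1-y),\\
g_2(y)&=g_1(y)-(0.0362-0.112\,y)\,(e^{-0.85y}-0.4274).
\end{aligned}$$

On $[0,1]$, differentiation gives

$$g_0''\ge0.7225\,e^{-0.85}-0.0041\,e^{0.21}>0.2,\qquad g_1'',\,g_2''\ge1.228\,e^{-0.85}-0.1033\,e^{1.06}>0.2.$$

By Taylor's theorem, $g_i(y)\ge g_i(y_i)-g_i'(y_i)^2/0.4$ for all $y,y_i\in[0,1]$. We use the following values, rounded to five decimals.

| $i$ | $y_i$ | $g_i(y_i)$ | $g_i'(y_i)$ |
|---|---|---|---|
| 0 | 0.23 | 0.00154 | −0.00404 |
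| 1 | 0.33 | 0.00153 | −0.00240 |
| 2 | 0.29 | 0.00107 | 0.00106 |

In each case $g_i>0.001$ on $[0,1]$. Thus $\Phi(y,\kappa)\ge1.42(1-y)+0.001\ge1.421(1-y)$. $\square$

**Lemma 5.** *For every $v\in V$ and every $A\subseteq N(v)$,*

$$\Pr[v\in L,\ A\cap R\ne\emptyset]+\Pr[v\notin R,\ A\not\subseteq L]\ \ge\ 1.421\,x(v,A).\tag{11}$$

*Proof.* We may assume that $A\ne\emptyset$. Put $y'=1-x(v,A)$ and $\kappa'=1-c(v,A)$, so that $0\le\kappa'\le y'\le1$. Let

$$\zeta'=\zeta(y',\kappa'),\qquad X=1-e^{-T(1-\kappa')},\qquad Y=1-Ke^{-T(1-\kappa')-\beta(1-y')}.$$

The first event in (11) occurs if $v$ receives no point, its coin succeeds, and it is claimed by a point of a node of $A$. These three conditions are independent, so its probability is at least $e^{-Ty(v)}\zeta_vX$. By Lemma 3, the second event has probability at least $e^{-Ty(v)}Y$.

Let $\tau=y'-y(v)=x(v,V\setminus A)$. By (5), we have $0\le\kappa'-\kappa_v=c(v,V\setminus A)\le2\tau$. The Lipschitz bound of Lemma 4 then gives

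$$\ln(\zeta_v/\zeta')=h(\kappa_v)-h(\kappa')+\beta\tau\ge-1.54\,\tau\ge-2T\tau.$$

Since $Y\ge X\ge\zeta'X\ge 0$, it follows that

$$\zeta_vX+Y\ \ge\ e^{-2T\tau}\zeta'X+Y\ \ge\ \frac{1+e^{-2T\tau}}2\,(\zeta'X+Y)\ \ge\ e^{-T\tau}(\zeta'X+Y).$$

The left side of (11) is therefore at least $e^{-Ty'}(\zeta'X+Y)=\Phi(y',\kappa')$. By Lemma 4, this is at least $1.421\,x(v,A)$. $\square$

We can now prove the main result.

**Theorem 3.** *For every graph $G$,*

$$0.71\cdot\pi(Q(G))\subseteq SFP(G)\subseteq\pi(Q(G)).$$

*Moreover, there is a randomized polynomial time algorithm that, given $G$ and non-negative rational edge weights, returns a star forest whose expected weight is at least $0.71$ times the optimum.*

*Proof.* Let $W=\sum_{v}\sum_{u\in N(v)}w(uv)\,x(v,u)$ be the value of $(x,y)$. Decomposing the weights by levels gives

$$W=\sum_{v\in V}\int_0^\infty x(v,A_\omega(v))\,d\omega,\qquad w(F(S))=\sum_{v\in V}\int_0^\infty\mathbf 1[v\notin S,\ A_\omega(v)\cap S\ne\emptyset]\,d\omega.$$

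By Lemmas 1 and 5,

$$\mathbb E\bigl[w(F(S_1))+w(F(S_2))\bigr]\ge1.421\,W.$$

The returned star forest thus has expected weight at least $0.7105\,W$.

Deleting an edge from a star forest leaves a star forest. Hence a non-negative vector outside $SFP(G)$ can be separated from $SFP(G)$ by an inequality with non-negative coefficients. The bound just proved holds for every $w\ge0$ and every $(x,y)\in Q(G)$, so it gives the first inclusion. The second inclusion is Theorem 1.

For the algorithm, compute an optimal point $(x,y)$ of $Q(G)$ by Theorem 2. Then $W$ is at least the weight of every star forest. In Step 1 we only need, for each $z$, whether it has a point and how the least second coordinate of its points compares with the numbers $c(u,z)$. So Steps 1 and 2 use $2|V|$ independent random variables, each with at most $|V|+2$ values. Their probabilities can be computed to polynomially many bits in polynomial time. We can therefore simulate these steps in polynomial time with total variation error at most $0.0005$. This lowers the expected weight by at most $0.0005\,W$. $\square$

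The symmetry of the weights was used only in Step 3. Suppose now that a leaf $v$ with center $u$ earns $w(v,u)\ge0$.

**Corollary 1.** *There is a randomized polynomial time algorithm with expected ratio $0.71$ in each of the following cases:*

1. *the node-weighted problem, in which $w(v,u)$ depends only on $v$;*
2. *the problem on acyclic digraphs, in which the pairs $(v,u)$ with $w(v,u)>0$ form an acyclic digraph.*

*Proof.* Put $A_\omega(v)=\{u\in N(v):w(v,u)>\omega\}$. Lemma 1 needs only the following property of the partition $H=H_1\cup H_2$: if $v\in H$ has a neighbor $u\in H$ with $w(v,u)>0$, then a neighbor maximizing $w(v,\cdot)$ over $H$ lies in the other class.

In the first case, 2-color any maximal spanning forest of $G[H]$. In the second case, let each such node $v$ choose a best neighbor in $H$. The chosen arcs form an acyclic digraph with out-degrees at most one, so we can give each node the color opposite to that of its choice. Lemma 5 does not involve the weights, and the algorithmic part of the proof of Theorem 3 applies unchanged. $\square$

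## 4 Limits of the facility location and cactus inequalities

This section shows that Theorem 3 fails for $P(G)$, and that inequalities supported on cacti do not repair it. The same construction bounds what can be obtained from $Q(G)$.

**Definition 3.** For integers $n>k\ge2$, the weighted graph $G_{k,n}$ has layers $V_0,\dots,V_n$, each partitioned into *groups* of $n$ nodes. The layer $V_0$ is a single group. For $1\le i\le n$, each group of $V_{i-1}$ and each $k$-subset $A$ of that group, the layer $V_i$ contains a new group. Every node of the new group is joined to the $k$ nodes of $A$, called its *parents*, by edges of weight $1/|V_i|$.

This graph is bipartite, $|V_i|=\binom nk|V_{i-1}|$, and the total edge weight is $kn$.

**Lemma 6.** *Every star forest of $G_{k,n}$ has weight at most $\gamma_kn+k^2+2$, where $\gamma_k=(k-1)^{1-1/k}/k$.*

*Proof.* Let $S$ be the set of centers. For a group $\Gamma$, let $q_\Gamma=|\Gamma\setminus S|/n$. For $1\le i\le n+1$, let $\eta_i$ be the probability that a uniform $k$-subset of a uniform group of $V_{i-1}$ meets $S$. For $i\le n$, this is also the fraction of groups of $V_i$ that have a parent in $S$.

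Sampling $k$ nodes of a group with replacement produces a repetition with probability at most $k^2/n$. Hence, for a uniform group $\Gamma$ of $V_i$,

$$\mathbb E[q_\Gamma^k]\le1-\eta_{i+1}+k^2/n.$$

The arithmetic-geometric mean inequality, applied to $q^k$ and $k-1$ copies of $1/(k-1)$, gives $q\le\gamma_k(1+q^k)$ for $q\ge0$.

Consider the edges of the star forest between $V_{i-1}$ and $V_i$. Those whose leaf lies in $V_i$ have total weight at most

$$\mathbb E\bigl[q_\Gamma\,\mathbf 1[\Gamma\text{ has a parent in }S]\bigr]\le\gamma_k\bigl(\eta_i+\mathbb E[q_\Gamma^k]\bigr)\le\gamma_k\bigl(1+\eta_i-\eta_{i+1}+k^2/n\bigr).$$

Those whose leaf lies in $V_{i-1}$ have total weight at most $|V_{i-1}|/|V_i|\le1/n$. Summing over $i=1,\dots,n$ and using $\gamma_k\le1$ proves the lemma. $\square$

**Theorem 4.** *The following bounds hold, already on bipartite graphs.*

1. *The relaxation obtained from $\pi(P(G))$ by adding every valid inequality of $SFP(G)$ whose support is contained in a cactus has integrality ratio at most $4^{4/3}/9<0.7056$.*
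2. *The relaxation $\pi(Q(G))$ has integrality ratio at most $4^{-1/5}<0.758$.*

*Proof.* For the first assertion, take $G=G_{3,n}$. Put $y=1$ on $V_0$ and $y=1/4$ elsewhere. Put $x(v,u)=1/4$ if $u$ is a parent of $v$, and $x(v,u)=0$ otherwise. This point lies in $P(G)$. Its projection equals $1/4$ on every edge and has value $3n/4$.

The edges of a cactus can be partitioned into two forests, by placing one edge of each cycle in the second forest. The edges of a forest can be partitioned into two star forests, according to the parity of their depth. On a cactus, the constant vector $1/4$ is therefore the average of the incidence vectors of four star forests. So the projection satisfies all the added inequalities. By Lemma 6, letting $n\to\infty$, the integrality ratio is at most $4\gamma_3/3=4^{4/3}/9$.

For the second assertion, take $G=G_{5,n}$. Put $y=1$ on $V_0$ and $y=1/5$ elsewhere. Put $x(v,u)=4/25$ if $u$ is a parent of $v$, and $x(v,u)=0$ otherwise. This point lies in $P(G)$ and has value $4n/5$.

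We check (3). It holds when $x(v,U)=0$, because $\sigma_U(z)\le x(u,z)$ for any $u\in U$. Removing nodes from $U$ does not decrease $\sigma_U$, so we may assume that $U$ consists of $j$ parents of $v$, with $1\le j\le5$. Then $\sigma_U(z)$ can be positive only at the common parents of $U$. There are at most five of these, and each satisfies $\sigma_U(z)\le4j/25-(j-1)/5=(5-j)/25$. The left side of (3) is thus at most $4j/25+(5-j)/5\le1$.

The point therefore lies in $Q(G)$. By Lemma 6, the integrality ratio is at most $5\gamma_5/4=4^{-1/5}$. $\square$

## 5 Conclusions

We have given a relaxation, solvable in polynomial time, that describes the star forest polytope of every graph within a factor $0.71$. Its rounding yields randomized $0.71$-approximation algorithms for the edge-weighted problem, the node-weighted problem and the problem on acyclic digraphs. This ratio exceeds the integrality ratio of the facility location relaxation, with or without the inequalities supported on cacti.

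Several questions remain. The integrality ratio of $Q(G)$ lies between $0.7105$ and $0.758$, and we do not know its value. We have not derandomized the algorithm. Finally, Step 3 does not extend to arbitrary digraphs, where the best arcs may form odd cycles. It would be interesting to know whether the odd cycle inequalities of [4], combined with the biclique inequalities, give the same guarantee there.
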